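\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Three derivatives]{Stochastic Gradient Descent with a Ramp and Averaging Gains Three Derivatives, and This Is Optimal in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65F10, 65F22, 62C20, 62L20}
\keywords{Stochastic Gradient Descent, Kaczmarz method, regularization, saturation, minimax rates}

\begin{abstract}
Let $Ax=b$ be a consistent linear system with $\|A\|_F=1$ and let $M=A^TA$. We run $3k$ steps of stochastic gradient descent from the origin, switch on the right-hand side gradually during the first $k$ steps, and average the last $k$ iterates. The result $\bar x$ satisfies
$$\E\,\|(I+kM)(\bar x-x)\|^2\le 100\,\langle x,(I+kM)^{-1}x\rangle .$$
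In the Sobolev scale of $A$ this is a gain of three derivatives. Our main result is that, in the worst case over matrices of all sizes, no algorithm reading $O(k)$ equations does better. This holds up to constants for all error norms and source conditions given by nondecreasing functions of $M$ that vary by a bounded factor on $[1/8,1]$. In particular, for $s,\beta\ge0$, the optimal squared $H^s$ error on the unit ball of $H^{-\beta}$ has order $k^{-\min(s,2)-\min(\beta,1)}$. We also find the number of equations needed to regularize noisy data at the optimal order, when $\beta$ and the noise level are known. Without the ramp, predetermined nonincreasing step sizes in $[0,1]$ leave a worst-case squared residual of order at least $1/k$ for every $\beta$, while increasing step sizes and averaging reach $(\log k)/k^2$ for $\beta\ge1$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Stochastic Gradient Descent.}
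Let $A\in\R^{m\times n}$ have nonzero rows $a_1,\dots,a_m$ and consider the system $Ax=b$. We always scale the system so that $\|A\|_F=1$ and write $M=A^TA$; the spectrum of $M$ then lies in $[0,1]$. Stochastic gradient descent (SGD) draws, independently at each step, an index $i$ with probability $\|a_i\|^2$ and sets
\begin{equation}\label{sgd}
x_j=x_{j-1}+\omega_j\,\frac{b_i-\langle a_i,x_{j-1}\rangle}{\|a_i\|^2}\,a_i .
\end{equation}
For $\omega_j=1$ this is the Randomized Kaczmarz method \cite{nsw,sv}. It converges exponentially, at a rate given by the smallest singular value. For an ill-conditioned matrix that rate says little about the first phase of a run, in which the residual typically drops quickly.

Steinerberger \cite{stein} explained this phase as a smoothing effect. Each application of $A$ or $A^T$ counts as one derivative, which leads to the Sobolev norms
$$\|y\|_{H^s}^2=\langle y,M^sy\rangle,\qquad\text{so that}\qquad \|y\|_{H^1}=\|Ay\|,\quad \|y\|_{H^2}=\|A^TAy\|.$$
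He showed that the decay of the error in $H^1$ is driven by its size in $H^2$ and suggested that the same mechanism acts at every order. For full gradient descent, $x_j=x_{j-1}+A^T(b-Ax_{j-1})$ with $x_0=0$, it does. Say that $x$ lies in the unit ball of $H^{-\beta}$ if $x=M^{\beta/2}w$ with $\|w\|\le1$; in inverse problems this is the usual \emph{source condition} \cite{ehn}. Then
$$\|x_k-x\|^2_{H^s}\le\max_{0\le\lambda\le1}\lambda^{s+\beta}(1-\lambda)^{2k}\le C_{s,\beta}\,k^{-(s+\beta)}\qquad\text{for all }s,\beta\ge0 .$$
Every derivative gained is worth a factor $1/k$, uniformly in $A$. However, every one of these steps reads the whole matrix. We ask how many derivatives can be gained, uniformly in $A$, from only $k$ equations. The answer is three.

\subsection{A Motivating Example.}\label{sec:ex}
Let $e_0,\dots,e_N$ be orthonormal and let $A$ have the $2N$ rows $(e_i\pm e_0)/(2\sqrt N)$, $1\le i\le N$. Then $M$ has the eigenvalue $1/2$ on $e_0$ and the eigenvalue $1/(2N)$ on $e_1,\dots,e_N$. Let $x=e_0$ and $x_0=0$. Gradient descent has error $2^{-k}$ after $k$ steps.

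The first Kaczmarz step, in contrast, produces the error $(\pm e_i-e_0)/2$. Its $e_i$ component does not change until the index $i$ is drawn again. For $N=2k$ it survives all $k$ steps with probability at least $1/2$, and therefore
$$\E\,\|x_k-x\|^2\ge\frac18,\qquad \E\,\|Ax_k-b\|^2\ge\frac1{32k}.$$
The first large corrections move a fixed share of the error to the small singular values, where it stays. It would be better to reach $e_0$ by $k$ corrections of size $1/k$, whose side effects add up in squares to $1/k$. One way to arrange this is to let the right-hand side grow slowly from $0$ to $b$.

\subsection{Related results.}
The transfer of energy between singular values was studied by Jiao, Jin \& Lu \cite{jjl} and Steinerberger \cite{stein}. The worst-case squared residual of the last Kaczmarz iterate is now known to be $O(1/k)$, see Derezi\'nski \& Dong \cite{dd}. Berthier, Bach \& Gaillard \cite{bbg} and Varre, Pillaud-Vivien \& Flammarion \cite{vpf} obtain faster rates under additional assumptions on the rows. For SGD with noisy data we refer to Jin \& Lu \cite{jl}, to Jin, Zhou \& Zou \cite{jzz}, who avoid saturation of the rate by making the initial step size small, and to Jahn, Pillaud-Vivien \& Schertzer \cite{jps}, who analyze the discrepancy principle.

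Both devices in our method are known. Averaging is due to Ruppert and to Polyak \& Juditsky \cite{pj}. A linearly growing right-hand side is, after rescaling, the same as shrinking the iterate by $1-1/j$ before step $j$, as in Halpern's iteration \cite{halpern}. Griebel \& Oswald \cite{go} used such shrinking to obtain a mean square error $O(1/k)$, which is essentially the case $s=0$, $\beta=1$ of our upper bound. Kahal\'e \cite{kahale} regularizes an initial phase of SGD and obtains improved noiseless bounds for the residual, the case $s=1$. What we add on this side is one inequality covering all norms at once, with versions for a single run and for arbitrary $b$. Our main contribution is the matching lower bound for all algorithms. It shows that saturation at $s=2$ and $\beta=1$ comes from a lack of information and cannot be cured by a better method.

\section{Results}

\subsection{Main Result.}
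Fix $k\ge1$ and $0<\omega\le1$. Starting from $x_0=0$ and drawing rows as in \eqref{sgd}, we compute, for $j=1,\dots,3k$,
\begin{equation}\label{ramp}
x_j=x_{j-1}+\omega\,\frac{\theta_jb_i-\langle a_i,x_{j-1}\rangle}{\|a_i\|^2}\,a_i,\qquad\theta_j=\min\Big(\frac jk,1\Big),
\end{equation}
and return $\bar x=(x_{2k+1}+\dots+x_{3k})/k$. We call the factor $\theta_j$ the \emph{ramp}. Throughout, $c$ and $C$ denote positive constants that are absolute unless they carry a subscript.

\begin{theorem}\label{thm:upper}
Let $\|A\|_F=1$, $Ax=b$ and $\omega=1$. Then
$$\E\,\|(I+kM)(\bar x-x)\|^2\le100\,\langle x,(I+kM)^{-1}x\rangle .$$
Moreover, for $0<\varepsilon<1$, with probability at least $1-\varepsilon$,
$$\|(I+kM)(\bar x-x)\|^2\le C\log^4(e/\varepsilon)\,\langle x,(I+kM)^{-1}x\rangle .$$
\end{theorem}

We compare this with all other ways of using $k$ equations. An \emph{algorithm with budget $k$} is told the dimensions of $A$ and the norms of its rows. It may inspect at most $k$ equations $(a_i,b_i)$, chosen adaptively and at random, and then returns a vector $\hat x$. Its memory and running time are unrestricted. For nondecreasing functions $f,g:[0,1]\to[0,\infty)$ let
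$$R_k(f,g)=\inf_{\text{algorithms}}\ \sup_{A,\,x}\ \E\,\|f(M)(\hat x-x)\|^2 .$$
The supremum runs over all matrices of all sizes with $\|A\|_F=1$ and all $x=g(M)w$ with $\|w\|\le1$, and the data are $b=Ax$. The algorithm may depend on $f$ and $g$.

\begin{theorem}[Main result]\label{thm:main}
Let $k\ge8$, let $f,g:[0,1]\to[0,\infty)$ be nondecreasing, and put
$$\Psi(a)=\sup_{0\le\lambda\le a}\frac{f(\lambda)^2}{(1+k\lambda)^2}\ \cdot\sup_{0\le\mu\le a}\frac{g(\mu)^2}{1+k\mu}.$$
Then
$$c\,\Psi(1/8)\le R_k(f,g)\le C\,\Psi(1).$$
The upper bound is attained by \eqref{ramp} with $\omega=1$ and $\lfloor k/3\rfloor$ in place of $k$. The lower bound holds already for matrices of full column rank with rows of equal norm, at most $3k$ columns and at most $Ck^3$ rows.
\end{theorem}

If $f(1)\le Df(1/8)$ and $g(1)\le Dg(1/8)$, then $\Psi(1)\le D^4\Psi(1/8)$ and the two bounds match. Thus one method, which knows neither $f$ nor $g$ and stores two vectors, is optimal for all such pairs simultaneously. The statement concerns the worst case. Particular matrices can be much easier, for instance those with so few rows that all of them can be read.

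\subsection{The Sobolev Scale.}
Taking $f(\lambda)=\lambda^{s/2}$ and $g(\mu)=\mu^{\beta/2}$ answers the question from the introduction.

\begin{corollary}
For $s,\beta\ge0$ and $k\ge8$, the smallest worst-case value of $\E\,\|\hat x-x\|_{H^s}^2$ on the unit ball of $H^{-\beta}$, among algorithms with budget $k$, is
$$k^{-\min(s,2)-\min(\beta,1)}$$
up to factors depending only on $s$ and $\beta$.
\end{corollary}

Between $H^{-1}$ and $H^2$, therefore, $k$ single equations achieve the rate of $k$ full gradient steps. Outside this range nothing more can be gained. However large $\beta$ is, the worst-case squared error is at least of order $k^{-1}$, the squared residual at least of order $k^{-2}$, and the squared error in every $H^s$ at least of order $k^{-3}$.

Solving the sampled equations exactly is not optimal. In the example of \S\ref{sec:ex} with $N\ge k^2$, the $k$ sampled equations involve distinct indices with probability at least $1/2$. Their solution of minimal norm then has $e_0$ coordinate $k/(k+1)$, so its squared $H^2$ error is at least $1/(4(k+1)^2)$. Theorem \ref{thm:upper} gives $200/k^3$.

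\subsection{Noisy Data.}
For an arbitrary right-hand side, the mean of $\bar x$ is a spectral filter lying between $k$ and $3k$ steps of gradient descent. Its fluctuations are controlled by the residual of Tikhonov regularization.

\begin{theorem}\label{thm:noise}
Let $\|A\|_F=1$, $0<\omega\le1$ and $T=\omega k$.
\begin{enumerate}
\item[(a)] For every $b\in\R^m$ we have $\E\,\bar x=h(M)A^Tb$, where $h$ is a polynomial with $(1-\omega\lambda)^{3k}\le1-\lambda h(\lambda)\le(1-\omega\lambda)^k$ on $[0,1]$. If $y_T$ minimizes $\|Ay-b\|^2+\|y\|^2/T$, then
$$\E\,\|(I+TM)(\bar x-\E\,\bar x)\|^2\le\frac{96\,T^2}{k}\,\|Ay_T-b\|^2 .$$
\item[(b)] Let $\beta>0$, $0<\delta\le1$, $k\ge8$ and $T=\min(k,\delta^{-2/(1+\beta)})$. If $x$ is in the unit ball of $H^{-\beta}$ and $\|b-Ax\|\le\delta$, then
$$\E\,\|\bar x-x\|^2\le C_\beta\big(\delta^{2\beta/(1+\beta)}+k^{-\min(\beta,1)}\big).$$
In the worst case over all such $A,x,b$, no algorithm with budget $3k$ improves on this by more than a factor depending on $\beta$.
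\end{enumerate}
\end{theorem}

The first term in (b) is the classical optimal order \cite{ehn}. To reach it uniformly in $A$, a number of equations of order $\delta^{-2\max(\beta,1)/(1+\beta)}$ is thus necessary and sufficient. The choice of $T$ uses $\beta$ and $\delta$; we do not treat data-driven stopping.

\subsection{Step Sizes.}
Can the choice of step sizes in \eqref{sgd} replace the ramp? Constant and decreasing step sizes cannot. Increasing ones can, up to a logarithm.

\begin{theorem}\label{thm:steps}
Consider \eqref{sgd} with $x_0=0$, $\|A\|_F=1$ and $b=Ax$.
\begin{enumerate}
\item[(a)] Let $0\le s\le1$ and $\beta\ge0$. Fix $1\ge\omega_1\ge\dots\ge\omega_k\ge0$ and a convex combination $\hat x=\sum_{j=0}^kc_jx_j$. There are a matrix $A$ and an $x$ in the unit ball of $H^{-\beta}$ with
$$\E\,\|\hat x-x\|_{H^s}^2\ge c_\beta\,k^{-(s+\beta)/(1+\beta)} .$$
\item[(b)] Let $k\ge2$, let $\eta\in(0,1)$ solve $\eta(1+\eta)^{k-1}=1$, and use the step sizes $\omega_j=\min(\eta(1+\eta)^{j-1},1)$. Then $\hat x=(x_{k+1}+\dots+x_{2k})/k$ satisfies, for all $A$ and $x$,
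$$\E\,\|(I+kM)(\hat x-x)\|^2\le C\log k\ \langle x,(I+kM)^{-1}x\rangle .$$
\end{enumerate}
\end{theorem}

For $s=1$ and $\beta\ge1$ the two rates are $1/k$ and $(\log k)/k^2$. An initial phase of increasing step sizes, known as \emph{warm-up}, therefore changes the exponent even for least squares. For $s=0$, part (a) shows that these nonincreasing schedules need at least of order $\delta^{-2}$ steps to reach the optimal accuracy in Theorem \ref{thm:noise}. When $\beta=1$, the ramp needs of order $\delta^{-1}$.

\subsection{Higher Powers.}
We finally return to the plain Kaczmarz iterates. For them, the norms above $H^1$ decay no faster than the residual.

\begin{theorem}\label{thm:plain}
Let $\|A\|_F=1$, $\Lambda=\|A\|^2\le1/2$, $\gamma=\min_i\|a_i\|^2$ and $Ax=b$. For \eqref{sgd} with $\omega_j=1$, every $x_0$, every $s\ge1$ and every $j\ge1/\Lambda$,
$$\frac{\gamma^s}{4\Lambda}\ \E\,\|x_j-x\|^2_{H^1}\le\E\,\|x_j-x\|_{H^s}^2\le\Lambda^{s-1}\,\E\,\|x_j-x\|^2_{H^1}.$$
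\end{theorem}

If the rows have equal norms and each column has at most $q$ nonzero entries, as for a normalized finite difference matrix, then $\Lambda\le q\gamma$. The two constants then differ by a factor of at most $4q^s$, whatever the mesh size. We note that in \cite[Theorem 2]{stein} the constant $\alpha_\ell$ is printed in front of $\|A^\ell(x_j-x)\|^2$, while the proof given there puts it in front of $\|A(x_j-x)\|^2$. The latter agrees with the identity \eqref{ident} below, and this term is what stops the smoothing.

\section{Proofs}

\subsection{Mean and Variance.}
All our iterations have the form $x_j=x_{j-1}+\omega_jd_j$ with
$$d_j=\frac{\theta_jb_i-\langle a_i,x_{j-1}\rangle}{\|a_i\|^2}\,a_i$$
and deterministic $x_0$, $\theta_j$ and $\omega_j\in[0,1]$. Let $\E_{j-1}$ be the expectation given the first $j-1$ steps, and put
$$z_j=x_j-\E\,x_j,\qquad u_j=\theta_jb-A\,\E\,x_{j-1},\qquad\xi_j=d_j-\E_{j-1}d_j .$$
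Summing over the rows gives $\E_{j-1}d_j=A^T(u_j-Az_{j-1})$ and $\E_{j-1}\|d_j\|^2=\|u_j-Az_{j-1}\|^2$. Since $\E\,z_{j-1}=0$, it follows that
\begin{align}
z_j&=(I-\omega_jM)z_{j-1}+\omega_j\xi_j,\label{rec}\\
\E\,\|\xi_j\|^2&\le\|u_j\|^2+\E\,\|Az_{j-1}\|^2-\E\,\|Mz_{j-1}\|^2.\label{xi}
\end{align}
We square \eqref{rec} and insert \eqref{xi}. The terms $\|Mz_{j-1}\|^2$ cancel, and $2\omega_j-\omega_j^2\ge\omega_j$ gives
\begin{equation}\label{energy}
\E\,\|z_j\|^2+\omega_j\,\E\,\|Az_{j-1}\|^2\le\E\,\|z_{j-1}\|^2+\omega_j^2\|u_j\|^2 .
\end{equation}
We will also use that, for $0\le\lambda\le1$ and any set $\mathcal L$ of at most $k$ nonnegative integers,
\begin{equation}\label{geom}
0\le\frac1k\sum_{l\in\mathcal L}(1-\omega\lambda)^l\le\min\Big(1,\frac1{\omega k\lambda}\Big)\le\frac2{1+\omega k\lambda}.
\end{equation}

\begin{lemma}\label{lem:var}
If $\omega_j=\omega$ for all $j$ and $\bar x$ is the average of the last $k$ of the iterates $x_1,\dots,x_L$, then
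$$\E\,\|(I+\omega kM)(\bar x-\E\,\bar x)\|^2\le8\omega^2\sum_{j=1}^L\|u_j\|^2 .$$
\end{lemma}

\begin{proof}
By \eqref{rec},
\begin{equation}\label{mart}
\bar x-\E\,\bar x=\omega\sum_{j=1}^LG_j\xi_j,\qquad G_j=\frac1k\sum_{l=\max(j,L-k+1)}^L(I-\omega M)^{l-j},
\end{equation}
and $\|(I+\omega kM)G_j\|\le2$ by \eqref{geom}. The $\xi_j$ are martingale differences, so the quantity in question is at most $4\omega^2\sum_j\E\,\|\xi_j\|^2$. Summing \eqref{energy} gives $\sum_j\E\,\|Az_{j-1}\|^2\le\sum_j\|u_j\|^2$, and \eqref{xi} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}(a)]
For \eqref{ramp} we have $u_1=b/k$ and
$$u_{j+1}=(I-\omega AA^T)u_j+(\theta_{j+1}-\theta_j)b.$$
Thus $u_j=\psi_j(AA^T)b$, where
$$\psi_j(\lambda)=\frac1k\sum_{l=1}^{\min(j,k)}(1-\omega\lambda)^{j-l}.$$
By \eqref{geom}, $\|u_j\|\le2\|(I+TAA^T)^{-1}b\|=2\|Ay_T-b\|$. Lemma \ref{lem:var} with $L=3k$ gives the variance bound.

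Next, $\E\,x_j=h_j(M)A^Tb$ with $h_j=\omega(\psi_1+\dots+\psi_j)$, and $\theta_{j+1}-\lambda h_j=\psi_{j+1}$. Let $h$ be the average of $h_{2k+1},\dots,h_{3k}$. Then $1-\lambda h$ is the average of $\psi_{2k+2},\dots,\psi_{3k+1}$, which is an average of powers of $1-\omega\lambda$ with exponents between $k$ and $3k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Write $\Phi=\langle x,(I+kM)^{-1}x\rangle$. We use Theorem \ref{thm:noise}(a) with $T=k$ and $b=Ax$. It gives $x-\E\,\bar x=(I-Mh(M))x$, and $(1+u)^3e^{-2u}\le2$ for $u\ge0$ shows that
\begin{equation}\label{bias}
\|(I+kM)(\E\,\bar x-x)\|^2\le2\Phi .
\end{equation}
Also $k\|Ay_k-b\|^2=\langle x,kM(I+kM)^{-2}x\rangle\le\Phi$. The variance is thus at most $96\,\Phi$, which proves the first statement.

For the second, put $r_j=\theta_jx-x_{j-1}$. Then $d_j$ is the orthogonal projection of $r_j$ onto the chosen row. Define
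$$S=\sum_{j=1}^{3k}\|d_j\|^2,\qquad\tilde S=\sum_{j=1}^{3k}\E_{j-1}\|d_j\|^2=\sum_{j=1}^{3k}\|Ar_j\|^2,\qquad D=\frac2k\sum_{j=1}^k|\langle r_j,x\rangle| .$$
With $r_0=d_0=0$ and $\theta_0=0$ we have $r_{j+1}=r_j-d_j+(\theta_{j+1}-\theta_j)x$, and hence
$$\|r_{j+1}\|^2\le\|r_j\|^2-\|d_j\|^2+2(\theta_{j+1}-\theta_j)\langle r_{j+1},x\rangle .$$
Summation gives $\|r_J\|^2+\sum_{j<J}\|d_j\|^2\le D$ for all $J\le3k$. In particular $\max_j\|r_j\|^2\le D$ and $S\le D$.

Now write $x=y+A^Tw$ with $y=(I+kM)^{-1}x$ and $w=kAy$, so that $\|y\|^2+\|w\|^2/k=\Phi$. By Cauchy--Schwarz,
$$D\le2\|y\|\sqrt D+2\|w\|\sqrt{\tilde S/k}\le2\sqrt{\Phi\,(D+\tilde S)} .$$
For $p\ge1$ and nonnegative adapted $Y_j$, the dual form of Doob's inequality states that $\|\sum\E_{j-1}Y_j\|_{L^p}\le p\|\sum Y_j\|_{L^p}$, see \cite{garsia}. Thus $\|\tilde S\|_{L^p}\le p\|D\|_{L^p}$. Since $D$ takes finitely many values, we conclude that $\|D\|_{L^p}\le4(1+p)\Phi$.

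By \eqref{mart}, $(I+kM)(\bar x-\E\,\bar x)$ is a sum of martingale differences $\Delta_j$ with $\sum\|\Delta_j\|^2\le4\sum\|\xi_j\|^2\le8(S+\tilde S)$. Burkholder's square function inequality in Hilbert space \cite{burk} is the first step in
$$\Big\|\,\big\|\textstyle\sum\Delta_j\big\|^2\Big\|_{L^p}\le(2p-1)^2\,\Big\|\sum\|\Delta_j\|^2\Big\|_{L^p}\le512\,p^4\,\Phi .$$
Markov's inequality with $p=\log(e/\varepsilon)$, together with \eqref{bias}, completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
The upper bound follows from Theorem \ref{thm:upper}, the spectral theorem and $\lfloor k/3\rfloor\ge k/4$.

For the lower bound we first work with Gaussian rows and then pass to finite matrices. The rows will have $2k$ directions of variance $\tau=1/(8k)$. These are too many to be learned from $k$ rows, and they hide the position of the other eigenvectors. The following lemma measures this effect.

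\begin{lemma}\label{lem:fisher}
Let $k\ge8$ and $\nu\ge1/k$. Let $v$ be uniform on the unit sphere of $\R^{2k+1}$. Given $v$, let $Z$ have $k$ independent centered Gaussian rows with covariance $\nu vv^T+\tau(I-vv^T)$. Then, given $Z$, the vector $\zeta=Zv\in\R^k$ has a compactly supported $C^2$ density $q$, and its Fisher information matrix $J=\int\nabla q\,\nabla q^T/q$ satisfies
$$\E\,\|J\|\le Ck^2\nu .$$
\end{lemma}

\begin{proof}
Put $\alpha=1/\tau-1/\nu\ge0$ and $G=ZZ^T$. By Bayes' formula, the law of $v$ given $Z$ has a density proportional to $\exp(\alpha\|Zv\|^2/2)$ on the sphere. The projection of the uniform measure onto a $k$-dimensional subspace has a density proportional to $(1-\|u\|^2)_+^{(k-1)/2}$, and $G^{-1/2}Z$ has orthonormal rows. Therefore
$$q(\zeta)\ \propto\ e^{\alpha\|\zeta\|^2/2}\,\varrho_+^{(k-1)/2},\qquad\varrho=1-\zeta^TG^{-1}\zeta .$$
As $(k-1)/2>2$, this function is $C^2$ and $\int\nabla^2q=0$. Hence $J=\E[-\nabla^2\log q(\zeta)\mid Z]$, where
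$$-\nabla^2\log q=-\alpha I+(k-1)\Big(\frac{G^{-1}}{\varrho}+\frac{2\,G^{-1}\zeta\zeta^TG^{-1}}{\varrho^2}\Big).$$

Write $G=\zeta\zeta^T+W$. Unconditionally, $\zeta\sim\mathcal N(0,\nu I_k)$ and $W=\tau\Gamma\Gamma^T$ for a standard Gaussian $k\times2k$ matrix $\Gamma$ independent of $\zeta$. The Sherman--Morrison formula gives $1/\varrho=1+\zeta^TW^{-1}\zeta$ and $G^{-1}\zeta/\varrho=W^{-1}\zeta$. Moreover $\|G^{-1}\|\le\|W^{-1}\|$. Since $J$ is positive semidefinite, we may drop the term $-\alpha I$ and obtain
$$\E\,\|J\|\le k\big(\E\,\|W^{-1}\|+3k\nu\,\E\,\|W^{-1}\|^2\big).$$
By \cite[Proposition 10.4]{hmt}, the pseudoinverse of $\Gamma$ satisfies
$$\mathbb P\Big(\|\Gamma^\dagger\|\ge\frac{e\sqrt{2k}}{k+1}\,u\Big)\le u^{-k-1}\qquad(u\ge1).$$
Thus $\|W^{-1}\|=8k\|\Gamma^\dagger\|^2$ has a bounded second moment. The claim follows from $k\nu\ge1$.
\end{proof}

Now fix $\lambda,\mu\in[1/k,1/8]$. Let $p=\lfloor1/(8\lambda)\rfloor\ge1/(16\lambda)$ and $n=2k+p+1\le3k$. For an orthonormal basis $v_0,\dots,v_{n-1}$ of $\R^n$ let $\Sigma=\sum_i\sigma_iv_iv_i^T$, where
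$$\sigma_0=2\mu,\qquad\sigma_1=\dots=\sigma_p=2\lambda,\qquad\sigma_i=\tau\quad(i>p).$$
Then $\operatorname{tr}\Sigma\le3/4$. We choose the basis, a vector $x_*$ and an orthogonal projection $P$ at random, in one of two ways.

\begin{itemize}
\item If $\mu\le\lambda$, then $v_1,\dots,v_p$ are fixed and the other basis vectors are a uniformly random basis of the complement. We put $x_*=v_0+\sum_{l=1}^pt_lv_l$, where the $t_l$ are independent, and independent of the basis, with density $\chi(t)=\sqrt p\cos^2(\pi\sqrt p\,t/2)$ on $|t|\le p^{-1/2}$. The range of $P$ is spanned by $v_1,\dots,v_p$.
\item If $\lambda<\mu$, then the whole basis is uniformly random and $x_*=v_0$. The range of $P$ is spanned by $v_0,\dots,v_p$.
\end{itemize}
In both cases $\|x_*\|\le2$, the vector $x_*$ involves only $v_i$ with $i\le p$ and $\sigma_i\ge2\mu$, and $P$ involves only $v_i$ with $i\le p$ and $\sigma_i\ge2\lambda$.

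\begin{lemma}\label{lem:gauss}
Given the basis and $x_*$, let $X$ have $k$ independent rows with law $\mathcal N(0,\Sigma)$. Every $\hat x$ computed from $X$, $Xx_*$ and independent randomness satisfies
$$\E\,\|P(\hat x-x_*)\|^2\ge\frac c{k^3\lambda^2\mu}.$$
\end{lemma}

\begin{proof}
We may fix the additional randomness and assume that the left side is finite.

\emph{The case $\mu\le\lambda$.} Let $\Xi$ have the columns $Xv_1,\dots,Xv_p$ and let $Z$ be the restriction of $X$ to the complement of $v_1,\dots,v_p$. The pair $(v_0,Z)$ is as in Lemma \ref{lem:fisher} with $\nu=2\mu$. This pair, the matrix $\Xi$ and the vector $t=(t_l)$ are independent. We observe $\Xi$, $Z$ and $y=\Xi t+Zv_0$. Given $(\Xi,Z)$, the pair $(t,y)$ has the density $q(y-\Xi t)\prod_l\chi(t_l)$.

We now use the argument of van Trees \cite{gl}. The logarithmic derivative of this density with respect to $t_l$ is
$$U_l=\frac{\chi'(t_l)}{\chi(t_l)}-\langle Xv_l,\nabla\log q(Zv_0)\rangle .$$
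Integration by parts in $t_l$ gives $\E[(\langle\hat x,v_l\rangle-t_l)U_l]=1$. The two terms of $U_l$ are independent and the first has mean zero, so
$$\E\,U_l^2\le\pi^2p+\E\,\|Xv_l\|^2\ \E\,\|J\|\le\pi^2p+Ck^3\lambda\mu .$$
Here $p\le k\le k^3\lambda\mu$. By Cauchy--Schwarz, $\E(\langle\hat x,v_l\rangle-t_l)^2\ge c/(k^3\lambda\mu)$. Summing over $l=1,\dots,p$ proves the claim.

\emph{The case $\lambda<\mu$.} Now
$$\|P(\hat x-x_*)\|^2=(\langle\hat x,v_0\rangle-1)^2+\sum_{l=1}^p\langle\hat x,v_l\rangle^2 .$$
Let $\Pi$ be the projection onto the row space of $X$ and $O=2\Pi-I$. Given $X$, the density of the basis with respect to Haar measure depends only on the vectors $Xv_i$. Since $XO=X$, replacing every $v_i$ by $Ov_i$ preserves this law and does not change the observation $Xv_0$. Hence $\hat x$ and $O\hat x$ have the same expected error. By convexity, their midpoint $\Pi\hat x$ is at least as good. We may thus assume that $\hat x=X^T\kappa$, where $\kappa\in\R^k$ is a function of $X$ and $Xv_0$.

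If $\E(\langle\kappa,Xv_0\rangle-1)^2>1/8$ we are done, because $k^3\lambda^2\mu\ge1$. Otherwise $\langle\kappa,Xv_0\rangle\ge1/2$ with probability at least $1/2$. Also $\|Xv_0\|^2\le8k\mu$ with probability at least $3/4$. Consequently
\begin{equation}\label{kappa}
\E\,\|\kappa\|\ge c/\sqrt{k\mu}.
\end{equation}

Fix $1\le l\le p$ and condition on the vectors $v_i$ with $0\le i\le p$, $i\ne l$. Let $Z$ be the restriction of $X$ to their orthogonal complement. The pair $(v_l,Z)$ is as in Lemma \ref{lem:fisher} with $\nu=2\lambda$, and it is independent of the remaining columns $Xv_i$. If we condition on $X$ as well, then $\kappa$ is fixed and $\zeta=Xv_l$ has the density $q$. From $\int\langle\kappa,\zeta\rangle\langle\kappa,\nabla q\rangle\,d\zeta=-\|\kappa\|^2$ and Cauchy--Schwarz we get
$$\int\langle\kappa,\zeta\rangle^2q(\zeta)\,d\zeta\ge\frac{\|\kappa\|^2}{\|J\|}.$$
Taking expectations and using Cauchy--Schwarz, \eqref{kappa} and Lemma \ref{lem:fisher},
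$$\E\,\langle\hat x,v_l\rangle^2\ge\frac{(\E\,\|\kappa\|)^2}{\E\,\|J\|}\ge\frac c{k^3\lambda\mu}.$$
Summing over $l$ again proves the claim.
\end{proof}

\begin{proof}[Proof of the lower bound]
We build a finite matrix for which the $v_i$ are exact singular vectors. Let $L\in[n,2n]$ be a power of two. Take $n$ columns, indexed by $0\le i<n$, of an $L\times L$ Hadamard matrix $(H_{\ell i})$, and define orthogonal maps by $O_\ell v_i=H_{\ell i}v_i$. Let $N=C_0k^2$ for a large absolute integer $C_0$. Given the basis and $x_*$, let $y_1,\dots,y_N$ be independent with law $\mathcal N(0,\Sigma)$. The matrix $A$ has the rows
$$\frac{O_\ell\,y_j}{\sqrt{LN}\,\|y_j\|},\qquad1\le\ell\le L,\quad1\le j\le N,$$
in uniformly random order. They have equal norms and $\|A\|_F=1$. Since the Hadamard columns are orthogonal,
$$M=\sum_iM_i\,v_iv_i^T,\qquad M_i=\frac1N\sum_{j=1}^NY_{ij},\qquad Y_{ij}=\frac{\langle y_j,v_i\rangle^2}{\|y_j\|^2}.$$
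In particular $A$ has full column rank almost surely. We may assume $g(\mu)>0$, and we put $x=g(\mu)x_*/2$.

Suppose that $M_i\ge\sigma_i/2$ for all $i\le p$. Since $f$ and $g$ are nondecreasing, we then have $x=g(M)w$ with $\|w\|\le1$, and
\begin{equation}\label{loss}
\|f(M)(\hat x-x)\|\ge f(\lambda)\,\|P(\hat x-x)\|\qquad\text{for all }\hat x.
\end{equation}

Run any algorithm with budget $k$ on this system; we may assume that it reads exactly $k$ rows. Each new row is uniformly distributed among those not yet read. The sequence of labels $(\ell,j)$ that it meets is therefore a uniform sample without replacement, independent of the basis, of $x_*$, of the $y_j$ and of its own randomness. With probability at least $1/2$ the $k$ values of $j$ are distinct. Condition on such a sequence. The corresponding vectors $O_\ell y_j$ form a matrix $X$ as in Lemma \ref{lem:gauss}, and everything the algorithm sees is a function of $X$ and $Xx_*$.

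It remains to check the assumption on the $M_i$. For $i\le p$, Cauchy--Schwarz gives
$$\E\,Y_{ij}\ge\frac{(\E\,|\langle y_j,v_i\rangle|)^2}{\E\,\|y_j\|^2}\ge\frac8{3\pi}\,\sigma_i>0.84\,\sigma_i .$$
Keeping only the $2k$ coordinates of variance $\tau$ in the denominator, we also get
$$\E\,Y_{ij}^2\le\frac{3\sigma_i^2\,(8k)^2}{(2k-2)(2k-4)}\le75\,\sigma_i^2 .$$
Let $\mathcal E$ be the event that, for every $i\le p$, the $N-k$ unread indices $j$ alone contribute at least $\sigma_i/2$ to $M_i$. By Chebyshev's inequality and a union bound, $\mathbb P(\mathcal E)\ge1-C(p+1)/N\ge1/2$. This event depends only on the coordinates of the unread $y_j$ in the basis $(v_i)$. It is therefore independent of the basis, of $x_*$ and of the output.

Combining this with \eqref{loss} and Lemma \ref{lem:gauss}, the worst-case error of the algorithm is at least
$$\frac12\cdot\frac12\cdot\frac{f(\lambda)^2g(\mu)^2}4\cdot\frac c{k^3\lambda^2\mu}\ \ge\ \frac c{16}\cdot\frac{f(\lambda)^2}{(1+k\lambda)^2}\cdot\frac{g(\mu)^2}{1+k\mu}.$$
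This holds for all $\lambda,\mu\in[1/k,1/8]$. By monotonicity of $f$ and $g$, allowing values below $1/k$ increases the supremum of the right side by a factor of at most $8$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:noise}(b)}
\begin{proof}
By part (a), $0\le1-\lambda h\le e^{-T\lambda}$ and $0\le\lambda h\le\min(1,3T\lambda)$, so that $\lambda h^2\le3T$. Since
$$\E\,\bar x-x=-(I-Mh(M))x+h(M)A^T(b-Ax),$$
we obtain $\|\E\,\bar x-x\|^2\le C_\beta T^{-\beta}+6T\delta^2$. Using $b-Ay_T=(I+TAA^T)^{-1}b$, the variance is at most
$$\frac{192\,T^2}k\Big(\max_{0\le\lambda\le1}\frac{\lambda^{1+\beta}}{(1+T\lambda)^2}+\delta^2\Big)\le192\Big(\max_{0\le\lambda\le1}\frac{\lambda^\beta}{1+k\lambda}+T\delta^2\Big),$$
because $T\le k$ and $T/(1+T\lambda)$ increases with $T$. The last maximum is at most $k^{-\min(\beta,1)}$. Inserting the value of $T$ gives the upper bound.

The term $k^{-\min(\beta,1)}$ is necessary by the Corollary. For the other term let $\lambda=\delta^{2/(1+\beta)}/2$, $A=\operatorname{diag}(\sqrt\lambda,\sqrt{1-\lambda})$ and $b=0$. Both vectors $x=(\pm\lambda^{\beta/2},0)$ are admissible, so every algorithm has mean square error at least $\lambda^\beta$ for one of them.
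\end{proof}

\subsection{Proof of Theorem \ref{thm:steps}}
\begin{proof}
(a) Let $T=\omega_1+\dots+\omega_k$ and take the matrix of \S\ref{sec:ex} with $N=\lceil T\rceil+1$. Any product of the factors $1-\omega_j/(2N)$ over distinct indices $j$ is at least $1/2$. For $x=(2N)^{-\beta/2}e_1$, the mean of $\hat x$ therefore already has squared $H^s$ error at least $(2N)^{-s-\beta}/4$. This settles the case $T\le4$. For $T>4$ we have $N\le2T$ and obtain the lower bound $c_\beta T^{-s-\beta}$.

Now let $T>4$ and $x=2^{-\beta/2}e_0$. Let $K$ be the first index with $\omega_1+\dots+\omega_K\ge1$; this sum is at most $2$. We have $x-\E\,x_j=\prod_{l\le j}(1-\omega_l/2)\,x$. The product is always positive, and it is at least $1/4$ for $j\le K$ because $1-u/2\ge2^{-u}$ on $[0,1]$. If $\sum_{j<K}c_j\ge1/2$, then $x-\E\,\hat x$ is a multiple of $x$ with factor at least $1/8$, and we are done.

Otherwise let $Q$ be the projection onto $e_0^\perp$. By \eqref{rec},
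$$Q(\hat x-x)=\sum_{j=1}^k\omega_j\gamma_jQ\xi_j,\qquad\gamma_j=\sum_{l\ge j}c_l\prod_{j<i\le l}\Big(1-\frac{\omega_i}{2N}\Big),$$
and $\gamma_j\ge1/4$ for $j\le K$. With $r=x_{j-1}-x$,
$$\E_{j-1}\|Q\xi_j\|^2=\tfrac12\langle r,Mr\rangle-\|QMr\|^2\ge\tfrac14\langle r,e_0\rangle^2 .$$
Hence $\E\,\|Q\xi_j\|^2\ge\|x\|^2/64$ for $j\le K$. Since the step sizes do not increase, $\sum_{j\le K}\omega_j^2\ge\omega_K$ and $T\le2+k\omega_K$, so $\omega_K\ge T/(2k)$. By orthogonality of the $\xi_j$,
$$\E\,\|\hat x-x\|^2_{H^s}\ge(2N)^{-s}\,\E\,\|Q(\hat x-x)\|^2\ge c_\beta\,T^{1-s}/k .$$
Use the first choice of $x$ if $T\le k^{1/(1+\beta)}$ and the second otherwise.

(b) For $j\le k$ let $t_j=\omega_1+\dots+\omega_j$. Then $\omega_j=\eta(1+t_{j-1})$ and $t_k=1/\eta$. For $0<\lambda\le1$ put $p_j=\prod_{l\le j}(1-\omega_l\lambda)\le e^{-\lambda t_j}$. Since $\lambda(1+t)\le e^{\lambda t}$, the numbers $p_k$ and $\omega_jp_{j-1}$ are all at most $\min(1,\eta/\lambda)$. Moreover $\sum_{j\le k}\omega_j\lambda p_{j-1}=1-p_k\le1$. Thus
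$$p_k^2+\sum_{j=1}^k\omega_j^2\lambda p_{j-1}^2\le2\min(1,\eta/\lambda)\le\frac{C\log k}{1+k\lambda}.$$
Here we used $\eta\le C(\log k)/k$: if $\eta\ge1/k$, then $2^{(k-1)\eta}\le(1+\eta)^{k-1}\le k$. For $\lambda=0$ the left side equals $1$. By \eqref{energy} and the spectral theorem,
$$\E\,\|x_k-x\|^2\le C\log k\ \langle x,(I+kM)^{-1}x\rangle .$$

Now condition on $r=x_k-x$ and regard the remaining $k$ steps as a new run with $\omega=1$. For this run $u_j=-A(I-M)^{j-1}r$, so $\sum_j\|u_j\|^2\le\|r\|^2$. By Lemma \ref{lem:var}, the conditional variance of $(I+kM)(\hat x-x)$ is at most $8\|r\|^2$. By \eqref{geom}, its conditional mean has squared norm at most $4\|r\|^2$. Taking the expectation over $r$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:plain}}
\begin{proof}
The upper bound is the spectral theorem. Let $E_s(j)=\E\,\|x_j-x\|_{H^s}^2$. Expanding the square, as in \cite{stein}, gives
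\begin{equation}\label{ident}
E_s(j+1)=E_s(j)-2E_{s+1}(j)+\sum_{i=1}^m\E\,\langle a_i,x_j-x\rangle^2\ \frac{\langle a_i,M^sa_i\rangle}{\|a_i\|^2}.
\end{equation}
For $s=1$ the last fraction lies between $\|a_i\|^2\ge\gamma$ and $\Lambda$. By Jensen's inequality it is at least $\gamma^s$ for all $s\ge1$. Since $E_{s+1}\le\Lambda E_s$,
$$E_s(j+1)\ge(1-2\Lambda)E_s(j)+\gamma^sE_1(j),\qquad E_1(j+1)\le(1+\Lambda)E_1(j).$$
Induction on $j$ yields
$$E_s(j)\ge\frac{\gamma^s}{3\Lambda}\Big(1-\Big(\frac{1-2\Lambda}{1+\Lambda}\Big)^j\Big)E_1(j).$$
For $j\ge1/\Lambda$ the factor in parentheses is at least $1-e^{-2}>3/4$.
\end{proof}

\end{document}
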